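# Restoration of Gray-Level Images, its Relaxation and the Exact Boundary of its Tractability

Claude

*Autonomous unpublished manuscript*

The most probable restoration of an image with $n\ge3$ equally spaced gray levels is considered, under Gaussian noise and a Potts prior on the nearest-neighbor grid of dimension $d\ge2$. Its worst-case complexity is determined for every rational weight $a>0$ of the data term. The critical weight is $d-1$ for three or four levels and $d$ for five or more. At and above this weight the relaxed labeling problem is exact for every image, and restoration takes polynomial time. Below it the relaxation fails for some images and restoration is NP-hard. For $a\ge d$ one minimum cut suffices.

**Key words:** labeling, relaxed labeling, trivial equivalent, Potts model, image restoration.

## Preface

Schlesinger, Antoniuk and Vodolazskii [1] introduce optimal labeling through an elementary example. A piecewise constant image is observed with Gaussian noise, and its most probable original is sought. They note that the resulting labeling problems form an NP-complete class once there are more than two labels. That statement allows arbitrary vertex qualities. The qualities that the example really produces are very special: they are shifted copies of one parabola. We ask whether the example itself is hard.

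Restoration models of this kind go back to [2]. They are solved by a minimum cut when there are two labels [3], or when the Potts penalty is replaced by a convex one [4]. The hardness proof in [5] uses freely chosen vertex qualities, and the one in [6], for truncated quadratic penalties, uses a freely chosen observation matrix. The least-squares Potts problem is usually solved approximately, with the guarantees of [5, 7]. Its relaxation is known to be exact on instances whose optimum is stable under perturbations [8], which is a condition on the particular image. The languages with an exact relaxation are characterized in [9], but that criterion takes no account of the grid. To our knowledge, the exact range of parameters in which every image can be restored efficiently has not been determined.

The paper has three parts. Sections 1 and 2 state the problem and the answer. Sections 3 and 4 treat the tractable side, for any neighborhood of bounded degree and any sufficiently convex data term. Sections 5 and 6 show that on the grid the constants cannot be improved.

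Several ingredients have a history. A convex data term is used to offset a nonconvex prior in [10]. Discrete midpoint operations are studied in [11, 12], and the separation of even from odd labels occurs in the alternating L-convex functions of [12]. The repair of a redundant binary code after a cut is familiar from [13], and the representation of relaxed labelings by graph covers from [14]. Choosing the greatest admissible label is the rule of [1, Theorem 11].

## 1. The example with several gray levels

Let the vision field $T$ be a box in $\mathbb Z^d$, $d\ge2$. Let $\Im$ be the set of unordered pairs $tt'$ of pixels at distance one, and let $K=\{0,1,\dots,n-1\}$. An ideal image $\bar k:T\to K$ has a priori probability proportional to a product over $\Im$. The factor is $c_=$ when the two pixels have equal labels and $c_{\ne}<c_=$ otherwise. The observed image $x$ is $\bar k$ plus independent Gaussian noise of variance $\sigma^2$.

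The ideal image of greatest a posteriori probability minimizes

$$E(\bar k)=a\sum_{t\in T}\big(x(t)-k(t)\big)^2+\sum_{tt'\in\Im}[k(t)\ne k(t')],\qquad a=\frac1{2\sigma^2\ln(c_=/c_{\ne})}.\tag1$$

Here $[\cdot]$ equals 1 for a true statement and 0 for a false one. We fix $d$, $n$ and a rational $a>0$. The *restoration problem* is to minimize (1) for a given box $T$ and a given rational image $x$.

The solvable classes of [1], the acyclic and the permuted supermodular ones, do not contain this problem for $n\ge3$. The grid has cycles. In a supermodular table the difference of two columns is monotone. For the table $[k=k']$ this would place each of three labels between the other two, which no numbering does.

## 2. Main concepts and the formulation of the result

Let $T$ now be any finite set of objects and $\Im$ a set of neighbor pairs, with at most $\Delta$ neighbors per object, $\Delta\ge3$. For functions $u_t:K\to\mathbb Q$, the *penalty* of a strict labeling $\bar k:T\to K$ is

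$$E(\bar k)=\sum_{t\in T}u_t(k(t))+\sum_{tt'\in\Im}[k(t)\ne k(t')].\tag2$$

The quality in the sense of [1] is $|\Im|-E$. We call the problem *$s$-convex* if

$$u_t(k-1)-2u_t(k)+u_t(k+1)\ge s,\qquad t\in T,\quad 1\le k\le n-2.$$

The restoration problem is $2a$-convex and has $\Delta=2d$.

A *relaxed labeling* consists of a probability distribution $\alpha_t$ on $K$ for each object, and a distribution $\beta_{tt'}$ on $K\times K$ with marginals $\alpha_t,\alpha_{t'}$ for each neighbor pair. Its penalty is

$$E(\alpha,\beta)=\sum_t\sum_k\alpha_t(k)u_t(k)+\sum_{tt'\in\Im}\ \sum_{k\ne k'}\beta_{tt'}(k,k').$$

Minimizing it is a linear program. The relaxation is *exact* if the relaxed and strict minima coincide.

By [1, Theorems 7 and 8], exactness means that the strict problem has a *trivial equivalent*. That is, after an equivalent transformation some labeling is best in every object and in every neighbor pair separately.

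**Theorem 1.** Let $d\ge2$, $n\ge3$ and a rational $a>0$ be fixed, and put

$$a^*=\begin{cases}d-1,& n=3,4,\\ d,& n\ge5.\end{cases}$$

a) If $a\ge a^*$, the relaxation is exact for every image, and the restoration problem is solvable in polynomial time. If $a\ge d$, one minimum cut in a network with at most $2|T|+2$ nodes solves it.

b) If $a<a^*$, the restoration problem is NP-hard, even for images with values in a fixed finite subset of $[0,n-1]$. Moreover, the relaxation is not exact for some such image.

## 3. Convex problems and a minimum cut

**Theorem 2.** A $\Delta$-convex problem (2) with any number of labels is solved by one minimum cut in a network with at most $2|T|+2$ nodes.

**Proof.** 1. Let $c_t$ minimize $u_t$. If $|k-c_t|\ge2$, convexity gives $u_t(k)-u_t(c_t)\ge\Delta$. Replacing $k$ by $c_t$ at the object $t$ then does not increase $E$. So some optimal labeling has $|k(t)-c_t|\le1$ for all $t$.

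2. Introduce a variable $\xi_{t,k}\in\{0,1\}$ for each $k\in K$ with $|k-c_t|=1$. Let $e_k$ be the unit vectors of $\mathbb R^K$, and put

$$p_t=e_{c_t}+\sum_k\xi_{t,k}(e_k-e_{c_t}),\qquad \Phi(\xi)=\sum_t\langle u_t,p_t\rangle+\sum_{tt'\in\Im}\big(1-\langle p_t,p_{t'}\rangle\big).$$

Call an object *double* if it has two variables and both equal 1. If there are no double objects, all $p_t$ are unit vectors, and $\Phi$ is the penalty of the labeling they represent. By step 1, $\min\Phi\le\min E$.

3. The coefficient of $\xi_{t,k}\xi_{t',k'}$ in $\Phi$, for $tt'\in\Im$, is

$$[k=c_{t'}]+[k'=c_t]-[k=k']-[c_t=c_{t'}].$$

If $c_t$ and $c_{t'}$ have equal parity, the first two terms vanish. Otherwise the last two vanish. Hence, after the substitution $\xi\mapsto1-\xi$ at the objects with odd $c_t$, all quadratic coefficients are nonpositive. A quadratic function of binary variables with this property is minimized by one cut in a network with one node per variable and two terminals [15].

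4. Take a minimizer of $\Phi$ and set to zero the variables of all double objects at once. At each of them $p_t$ changes from $e_{c_t-1}-e_{c_t}+e_{c_t+1}$ to $e_{c_t}$, so $\langle u_t,p_t\rangle$ falls by at least $\Delta$.

If a neighbor pair has one double end, $\langle p_t,p_{t'}\rangle$ falls by at most 1. If it has two, this product changes from 3 to 1 when $c_t=c_{t'}$, and from one of $-2,0,1$ to 0 otherwise. Thus each pair term grows by at most the number of its double ends. The total growth is at most $\Delta$ per double object, so $\Phi$ does not increase. The resulting labeling has penalty at most $\min\Phi\le\min E$. ∎

## 4. A hidden order of labels and trivial equivalents

Put $s^*=\Delta-2$ for $n\le4$ and $s^*=\Delta$ for $n\ge5$. Arrange the labels with the odd ones first:

$$1\prec3\prec5\prec\dots\prec0\prec2\prec4\prec\dots$$

The problem is not supermodular in this order, but its optimal labelings behave as if it were.

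**Theorem 3.** Let the problem (2) be $s$-convex with $s>s^*$. Then the pointwise $\prec$-minimum and $\prec$-maximum of two optimal labelings are optimal.

**Proof.** 1. A *pair labeling* $\mu$ assigns to each object a multiset $\mu_t$ of two labels. Define

$$H(\mu)=\sum_t\sum_{k\in\mu_t}u_t(k)+\sum_{tt'\in\Im}\big(2-|\mu_t\cap\mu_{t'}|\big),$$

counting multiplicities. If $\mu_t=\{k_1(t),k_2(t)\}$ for all $t$, then $H(\mu)\le E(\bar k_1)+E(\bar k_2)$. In steps 2–4, $\mu$ is an arbitrary minimizer of $H$.

2. Let $j-i\ge2$, and let $C$ be a connected component of the set $\{t:\mu_t=\{i,j\}\}$. Let $\partial C$ be the set of neighbor pairs with exactly one end in $C$. Since $C$ is connected,

$$|\partial C|\le\Delta|C|-2(|C|-1)=(\Delta-2)|C|+2.\tag3$$

Modify $\mu$ in two ways: put $\{i+1,j\}$ on all of $C$, or put $\{i,j-1\}$ on all of $C$. Neither modification decreases $H$, and pairs inside $C$ still cost nothing. Convexity gives

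$$u_t(i)+u_t(j)-u_t(i+1)-u_t(j-1)\ge(j-i-1)s.$$

Adding the two changes of $H$, we obtain

$$(j-i-1)\,s\,|C|\le\sum_{\partial C}\lambda(Q),\qquad \lambda(Q)=[i\in Q]+[j\in Q]-[i+1\in Q]-[j-1\in Q].\tag4$$

Here $Q$ is the multiset at the outer end of the pair. Since $Q\ne\{i,j\}$, always $\lambda(Q)\le1$.

3. For $n\ge5$, inequality (4) is impossible, because $s>\Delta$ and $|\partial C|\le\Delta|C|$. So the two labels of every $\mu_t$ differ by at most 1.

For $n\le4$ we have $s>\Delta-2$, and we obtain two weaker facts.

(A) *An object with $\{i,i+2\}$ has no neighbor whose multiset contains $i+1$.* Such a neighbor has $\lambda\le-1$. By (3), the sum in (4) would be at most $(\Delta-2)|C|<s|C|$.

(B) *An object with $\{0,3\}$ has no neighbor with $\{0,2\}$ or $\{1,3\}$.* Such a neighbor has $\lambda=0$. The sum would be at most $(\Delta-2)|C|+1\le2(\Delta-2)|C|<2s|C|$.

4. Let $\bar k_-$ and $\bar k_+$ take the $\prec$-smaller and the $\prec$-greater element of each $\mu_t$. For a neighbor pair, the equality

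$$[k_-(t)\ne k_-(t')]+[k_+(t)\ne k_+(t')]=2-|\mu_t\cap\mu_{t'}|$$

can fail only if the two multisets are $\{i,k\}$ and $\{k,j\}$ with $i\prec k\prec j$.

For $n\ge5$, step 3 would make $i$ and $j$ both opposite in parity to $k$, so $k$ could not lie between them. For $n\le4$, the possible triples $(i,k,j)$ are $(1,3,2)$, $(1,0,2)$, $(1,3,0)$ and $(3,0,2)$. Fact (A) excludes the first two and fact (B) the last two. Therefore

$$H(\mu)=E(\bar k_-)+E(\bar k_+)\ge2\min E.\tag5$$

5. The pair labeling formed by two optimal labelings has $H\le2\min E$. By (5) it minimizes $H$. Applying (5) to it shows that its $\bar k_-$ and $\bar k_+$ are both optimal. ∎

Theorem 3 holds for every neighborhood of degree at most $\Delta$. This allows us to pass from two labelings to a relaxed labeling.

**Theorem 4.** Let the problem (2) be $s$-convex with $s>s^*$, and let $(\alpha,\beta)$ be an optimal relaxed labeling with rational weights. Let $k^*(t)$ be the $\prec$-greatest label with $\alpha_t(k)>0$. Then $E(\bar k^*)=E(\alpha,\beta)$. In particular, $\bar k^*$ is optimal and the relaxation is exact.

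**Proof.** 1. Let $M$ be a common denominator of the weights and $I=\{1,\dots,M\}$. Choose maps $\kappa_t:I\to K$ that take each value $k$ exactly $M\alpha_t(k)$ times. Direct every neighbor pair arbitrarily, say from $t$ to $t'$. The marginal conditions give a permutation $\pi_{tt'}$ of $I$ such that $\big(\kappa_t(i),\kappa_{t'}(\pi_{tt'}(i))\big)=(k,k')$ for exactly $M\beta_{tt'}(k,k')$ indices $i$.

2. Form a new problem whose objects are the pairs $(t,\rho)$, with $\rho$ a permutation of $I$. The object $(t,\rho)$ has the function $u_t$. For each directed pair, $(t,\rho)$ is a neighbor of $(t',\pi_{tt'}\circ\rho)$. Degrees and convexity are unchanged, so Theorem 3 applies.

Any labeling of the new problem gives a relaxed labeling of the old one, by taking frequencies over $\rho$. This divides the penalty by $M!$. Hence the new minimum is at least $M!\,E(\alpha,\beta)$.

3. Each of the labelings $k_i(t,\rho)=\kappa_t(\rho(i))$, $i\in I$, has frequencies $(\alpha,\beta)$ and is therefore optimal. By Theorem 3, so is their pointwise $\prec$-maximum. Its value at $(t,\rho)$ is $k^*(t)$, whatever $\rho$ is. Thus $M!\,E(\bar k^*)=M!\,E(\alpha,\beta)$. ∎

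**Theorem 5.** Every $s^*$-convex problem (2) has an exact relaxation and is solvable in polynomial time.

**Proof.** Add $\varepsilon k^2$ to each $u_t(k)$, with rational $\varepsilon>0$. Theorem 4 applies to the perturbed problem. Both minima are continuous in $\varepsilon$, so they coincide at $\varepsilon=0$ too.

Let $D$ be a common denominator of the numbers $u_t(k)$, and take $\varepsilon=1/(D|T|n^2)$. The original penalties of strict labelings are multiples of $1/D$, and the perturbation adds less than $1/D$. So a perturbed optimum is an original optimum. It is found by solving one linear program and applying the rule of Theorem 4. ∎

With $\Delta=2d$ and $s=2a$, Theorems 2 and 5 give part a) of Theorem 1.

## 5. Images that encode a directed graph

Assign a value $z(v)\in\{1,2\}$ to each node of a directed graph. An arc from $v$ to $w$ is *cut* if $z(v)=1$ and $z(w)=2$.

**Lemma 1.** Maximizing the number of cut arcs is NP-hard for orientations of simple planar graphs of degree at most 4.

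**Proof.** Finding a largest independent set is NP-hard in planar graphs of degree at most 3 [16]. A node of degree at most 1 may be put into the set and removed together with its neighbor. So assume that all degrees are 2 or 3. Join the odd nodes to an auxiliary node, orient each component along an Euler tour, and delete the auxiliary node. Every in-degree is now 1 or 2.

From each of the $b$ nodes of in-degree 2, draw an arc to a new leaf. The leaves may be given the value 2. Let $S$ be the set of old nodes with value 2, and $e(S)$ the number of arcs inside $S$. The number of cut arcs is $b+|S|-e(S)$. The maximum of $|S|-e(S)$ is the size of a largest independent set. ∎

We first consider two ranges of the parameters.

- **Case I:** $n\ge3$ and $(d-1)/2\le a<d-1$. Put $\eta=1$ and fix an integer $L\ge\max\{9,\,1/(d-1-a)\}$.
- **Case II:** $n\ge5$ and $d-1\le a<d$. Put $\eta=d-a$ and $L=9$.

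In both cases $0<\eta\le1$ and $a/d\ge1/4$. Divide $\mathbb Z^d$ into cubes of side $L$, called *blocks*. Each node of a graph from Lemma 1 will be represented by a *region*, and each arc by a *link*.

**A link.** In local coordinates, a link consists of the pixels $(r,y)$ with $1\le r\le3L$ and $y\in\{-L+1,\dots,L\}^{d-1}$. Its *seam* is the line $y=0$. For $y\ne0$, put $x(r,y)=h^+(r)$ if the first nonzero coordinate of $y$ is positive, and $x(r,y)=h^-(r)$ otherwise. The values are given in the table.

| Case | $r$ | $h^+(r)$ | $h^-(r)$ | $x(r,0)$ |
|---|---|---|---|---|
| I | $1,\dots,L$ | 1 | 0 | $1/2$ |
| I | $L+1,\dots,3L$ | 2 | 0 | $1$ |
| II | $1,\dots,L-1$ | 1 | 0 | $\frac12-\frac1{2a(L-1)}$ |
| II | $L$ | 1 | 3 | $2$ |
| II | $L+1,\dots,2L$ | 4 | 3 | $\frac72+\frac{\eta}{2aL}$ |
| II | $2L+1,\dots,3L$ | 2 | 3 | $5/2$ |

The seam pixel $r=L$ in Case II is the *switch*. Every other row of the table describes a *segment* of the seam. The three blocks in which all coordinates of $y$ are nonpositive form the *base* of the link.

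**The layout.** Every planar graph has a weak visibility representation with integer coordinates of polynomial magnitude, computable in polynomial time [17]. In it the nodes are disjoint vertical bars. Each edge is a horizontal line that joins the bars of its ends and meets no other bar.

Multiply the coordinates by 10, and identify the integer points of the plane with the blocks of one two-dimensional layer. The region of a node contains the blocks of its bar. The line of an arc has at least nine inner blocks. Going from tail to head, add the first three to the region of the tail, use the next three as the base of a link, and add the rest to the region of the head. The coordinate $r$ increases towards the head.

Let $T$ be a box of whole blocks that contains the construction with a margin of one block. Put $x=3/2$ in the regions, and $x=0$ outside the regions and links. The pixels outside regions and seams form the *background*. The image has three properties.

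(P1) In each coordinate direction, a background pixel lies in a row of at least $L-1$ consecutive background pixels with the same value of $x$. This value is a label.

(P2) A region is a connected union of blocks. Its outer neighbors are background pixels with $x\in\{0,3\}$, except in at most four neighbor pairs, called *contacts*. Each contact leads to an end of a seam.

(P3) A seam pixel $(r,0)$ has $d-1$ background neighbors with $x=h^+(r)$, another $d-1$ with $x=h^-(r)$, and two neighbors along the line of the seam.

Property (P3) is immediate, and so is (P1) outside the links. Inside a link, $h^+$ and $h^-$ are constant on intervals of length at least $L-1$. Along a coordinate $y_i$, the image is constant for $y_i<0$ and for $y_i>0$, and a background pixel with $y_i=0$ agrees with one of the two sides. For (P2), a link touches regions only through the two end faces of its base. There the pixels off the seam have the value $h^-(1)$ or $h^-(3L)$.

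Call a labeling *normal* if it equals $x$ on the background, is constant with value 1 or 2 on each region, and is constant with value $h^+$ or $h^-$ on each segment.

**Theorem 6.** In Cases I and II, the constructed image has a normal optimal labeling.

**Proof.** We change an arbitrary labeling in four steps, none of which increases the penalty.

A *run* of a pixel set is a maximal row of its consecutive pixels in a coordinate direction. Every neighbor pair that meets the set belongs to exactly one run, either as an inner pair or as one of its at most two outer pairs. Every pixel of the set lies in $d$ runs, and we charge each of them $1/d$ of the pixel's data term.

1. *The background.* For each label $h$ in turn, assign $h$ to all background pixels with $x=h$. Consider a run of this set. If it already contained the label $h$, its pair terms do not increase in total, by the triangle inequality for $[k\ne k']$. Its data terms do not increase either. If it did not contain $h$, its pair terms grow by at most 2, and by (P1) its data share falls by at least $(L-1)a/d\ge2$.

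2. *Stray labels in a region.* Let $S$ be the set of pixels of a region $U$ with labels outside $\{1,2\}$. Assign to all of $S$ the label 1, or to all of $S$ the label 2, and average the two changes of penalty.

The data share of each pixel of $S$ falls by at least $2a/d\ge1/2$. The inner pairs of a run of $S$ do not become more expensive. An outer pair whose other end is in $U$ changes from 1 to $1/2$ on average. Any other outer pair grows by at most 1.

So a run with at most one outer pair leaving $U$ contributes at most $1-\frac12-\frac12=0$. A run with two such pairs has at least $L$ pixels and contributes at most $2-L/2<0$. One of the two assignments therefore does not increase the penalty.

3. *Constancy of a region.* Suppose that both labels 1 and 2 now occur in $U$. The region is connected, and each of its inner pairs lies on a unit square inside it. So at least two inner pairs have unequal labels.

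Average the changes caused by the two constant assignments. The inner pairs save at least 2. The data terms and, by (P2), the pairs with the background do not change. Each of the at most four contacts grows by at most $1/2$ on average. So one of the constant assignments does not increase the penalty.

4. *A segment.* By (P3), a pixel of the segment with label $k$ costs, together with its background pairs,

$$f(k)=a(x-k)^2+(d-1)\big([k\ne h^+]+[k\ne h^-]\big).$$

Let $k\notin\{h^+,h^-\}$. If $|h^+-h^-|=1$, then $x$ lies between these two labels, so $f(k)\ge f(h^\pm)+1$. For the remaining segment, in Case I, we have $f(0)=f(2)=a+d-1$ and $f(k)\ge2(d-1)$. In all cases, by the choice of $L$, the difference $f(k)-f(h^\pm)$ times the length of the segment is at least 2.

Among the labels that occur on the segment, take one with the least $f$ and assign it to the whole segment. By the triangle inequality the penalty does not increase. If this label is neither $h^+$ nor $h^-$, replace it by $h^+$. This saves at least 2 in the terms $f$ and costs at most 2 at the two ends. ∎

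## 6. Hardness below the critical weight

**Theorem 7.** In Cases I and II the restoration problem is NP-hard, and the relaxation is not exact for some image.

**Proof.** 1. Consider the normal labelings with given region labels $z(v)$. Apart from a constant independent of $z$, the penalty is a sum of contributions of the seams, which can be minimized independently. For an arc from $v$ to $w$, put $\nu=[z(v)=1]$ and $\omega=[z(w)=2]$.

2. In Case I the segments have labels $k_1\in\{0,1\}$ and $k_2\in\{0,2\}$. On each segment $f$ is equal for the two labels. So, up to a constant, the seam contributes

$$[z(v)\ne k_1]+[k_1\ne k_2]+[k_2\ne z(w)].$$

The choice $(0,0)$ gives 2. The choices $(0,2)$ and $(1,0)$ give at least 2. The choice $(1,2)$ gives $3-\nu-\omega$. The minimum is $2-\nu\omega$.

3. In Case II the segments have labels $k_1\in\{0,1\}$, $k_2\in\{3,4\}$ and $k_3\in\{2,3\}$. Put $\xi_1=[k_1=1]$, $\xi_2=[k_2=3]$ and $\xi_3=[k_3=3]$. The shifts of $x$ in the table make the terms $f$ sum to $\xi_1+\eta\xi_2$ plus a constant. The two contacts and the pair between the last two segments cost

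$$3-\nu\xi_1-\xi_2\xi_3-(1-\xi_3)\omega.$$

The switch, with all its neighbor pairs, costs $2d$ for the label 2. It costs $a+d+1-\xi_1$ for the label 1, and $a+d+1-\xi_2$ for the label 3. Any other label costs at least $4a+2d-1>2d$. Since $d-1\le a<d$, the least of these values is $2d-\eta\max(\xi_1,\xi_2)$.

Up to a constant, the total is

$$\xi_1(1-\nu)+\xi_3(1-\xi_2)+(1-\xi_3)(1-\omega)-\eta\,\xi_1(1-\xi_2).\tag6$$

The choice $(\xi_1,\xi_2,\xi_3)=(0,1,1)$ gives 0. A negative value requires $\xi_1=1$ and $\xi_2=0$. In that case the first three terms can all vanish if $\nu=\omega=1$, and otherwise they sum to at least $1\ge\eta$. So the minimum of (6) is $-\eta\nu\omega$.

4. In both cases Theorem 6 now gives

$$\min E=E_0-\eta\cdot(\text{the greatest number of cut arcs}),$$

where $E_0$ is computable in polynomial time from the layout. The image has polynomial size, so Lemma 1 gives NP-hardness.

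5. Apply the construction to a directed cycle of length three. At most one arc can be cut, so $\min E=E_0-\eta$.

Define a relaxed labeling as follows. Label the background by $x$. In each region, mix the constant labelings 1 and 2 with weights $1/2$. On each seam with its two contacts, mix with weights $1/2$ a best labeling for $(z(v),z(w))=(1,2)$ and a best labeling for $(2,1)$. On a pair with a background end, the weights are determined by the marginals. All marginal conditions hold, and the penalty is $E_0-3\eta/2<\min E$. ∎

It remains to reach small values of $a$. For an integer $m\ge1$, let $x^{(m)}$ be the image obtained by replacing each pixel of $x$ with a cube of side $m$ of the same value.

**Lemma 2.** The strict minimum for $x^{(m)}$ with weight $a$ equals $m^{d-1}$ times the strict minimum for $x$ with weight $ma$. The relaxed minimum of the first problem is at most $m^{d-1}$ times that of the second.

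**Proof.** Denote the two penalties by $E'$ and $E$ respectively. Copy a strict or relaxed labeling of $x$ onto the cubes, with equal labels on the pairs inside a cube. This multiplies its penalty by $m^{d-1}$, which gives both upper bounds.

Conversely, let $\bar k$ be a labeling of the enlarged field. For each offset $o\in\{0,\dots,m-1\}^d$, put $k_o(t)=k(mt+o)$. The sums of squared deviations of the labelings $\bar k_o$ add up to that of $\bar k$.

Unequal labels of $\bar k_o$ on a neighbor pair force a change of label along the corresponding straight path of $m$ steps in the enlarged field. Each neighbor pair of that field lies on at most $m$ of these paths. Hence

$$mE'(\bar k)\ge\sum_oE(\bar k_o)\ge m^d\min E.\qquad∎$$

**Proof of Theorem 1, part b).** If $n\ge5$ and $d-1\le a<d$, apply Case II of Theorem 7. Otherwise $a<d-1$. Let $m$ be the greatest integer with $ma<d-1$. Then

$$ma\ge\frac m{m+1}(d-1)\ge\frac{d-1}2,$$

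so the weight $ma$ falls under Case I. Lemma 2 transfers both NP-hardness and the failure of the relaxation from the weight $ma$ to the weight $a$.

The images take finitely many values, which depend only on $a$ and $d$. These values lie in $[0,2]$ in Case I and in $[0,4]$ in Case II. ∎

## 7. Concluding remarks: how simple is the simplest example?

Unless P = NP, the restoration problem is polynomially solvable for exactly those parameters at which every image has a trivial equivalent. In this sense no method reaches further on this example than equivalent transformations do.

For plane images the tractable range is

$$\sigma^2\ln\frac{c_=}{c_{\ne}}\le\frac12\quad\text{for three or four levels},\qquad \sigma^2\ln\frac{c_=}{c_{\ne}}\le\frac14\quad\text{for five or more}.$$

For instance, when $c_=/c_{\ne}=e$, the standard deviation of the noise may reach $1/\sqrt2$ and $1/2$ of a gray step respectively. The hardness beyond these values concerns the worst image and says nothing about typical ones.

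The switch shows what the fifth level adds. It is a single pixel that chooses between the labels 1 and 3, while its neighbors can retreat outwards to 0 and 4. With at most four levels there is no room for it. The construction then needs a long seam, whose pixels have only $2d-2$ background neighbors each. This matches the constant $\Delta-2$ in (3).

Three questions remain open.

1. For $n\le4$ and $d-1\le a<d$ our algorithm solves a linear program. We do not know whether a minimum cut can replace it.
2. Theorem 5 guarantees a trivial equivalent, but does not say that diffusion reaches one.
3. Theorems 2 and 5 apply to other neighborhoods, such as the one with eight neighbors. Their sharpness has been proved here only for the nearest-neighbor grid.
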